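# Exact Anchor Conditions for Equilibrium Points and Fixed Points of Quasi-Nonexpansive Mappings in Hilbert Spaces of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed Halpern-type algorithm with variable anchors is studied for a generalized equilibrium problem and a fixed point problem that have a common solution. The mapping $S$ is quasi-nonexpansive with $I-S$ demiclosed at zero, the anchor weights tend to zero and have divergent sum, and the other parameters stay in compact subintervals of their usual ranges. We introduce *tame* anchor sequences, which need not be convergent or bounded. For these, the iterates track the recursion that projects exactly onto the common solution set. In dimension at least three, the algorithm converges strongly to the projection of $u$ for all such problems if and only if the anchors are tame and their weighted means tend to $u$.

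## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. Given $\Phi:C\to H$ and $\Theta:C\times C\to\mathbb R$, the generalized equilibrium problem asks for a point $z\in C$ with
$$\Theta(z,x)+\langle\Phi z,x-z\rangle\ge0,\quad\forall x\in C.\tag{1}$$
We write $EP$ for the set of such points and $F(S)$ for the fixed point set of a mapping $S$. Variational inequalities, convex minimization, and saddle point problems all take this form [1, 2]. The bifunction is subject to the standard conditions:

(C1) $\Theta(x,x)=0$ for $x\in C$;

(C2) $\Theta(x,y)+\Theta(y,x)\le0$ for $x,y\in C$;

(C3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$ for $x,y,z\in C$;

(C4) $\Theta(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

Let $T_\rho$ be the resolvent of $\Theta$ (see Lemma 4). S. Takahashi and W. Takahashi [4] combined it with Halpern's method [3] to find the point of $\Omega=F(S)\cap EP$ nearest to a fixed anchor. The next two results allow the anchor to vary.

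**Theorem 1** (Chuang, Lin, and Takahashi [5]). *Let $\Theta$ satisfy (C1)–(C4), let $\Phi=0$, and let $S:C\to H$ be quasi-nonexpansive with $I-S$ demiclosed at zero. Assume $\Omega\neq\emptyset$. Let $\alpha_n,\beta_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\liminf\beta_n(1-\beta_n)>0$, and let $\inf\rho_n>0$. If $u_n\to u$, then*
$$x_{n+1}=\alpha_nu_n+(1-\alpha_n)\big(\beta_nT_{\rho_n}x_n+(1-\beta_n)ST_{\rho_n}x_n\big)$$
*converges strongly to $P_\Omega u$.*

**Theorem 2** (Guo, Kang, and Kwun [6, Theorem 10]). *Let $\Theta$ satisfy (C1)–(C4), let $\Phi$ be $\kappa$-inverse-strongly monotone, and let $S:C\to C$ be nonexpansive. Assume $\Omega\ne\emptyset$. For $x_0\in C$ put*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)ST_{\rho_n}\big[(1-\alpha_n)x_n+\alpha_nu_n-\rho_n\Phi x_n\big],\tag{2}$$
*where*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;*

(ii) *$0<c\le\beta_n\le d<1$;*

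(iii) *$\rho_n/(1-\alpha_n)$ stays in a compact subinterval of $(0,2\kappa)$, and $\rho_{n+1}-\rho_n\to0$;*

(iv) *$u_n\to u$.*

*Then $x_n\to P_\Omega u$.*

*Remark 3.* Related perturbed schemes appear in [7, 8]. A variable anchor is the same thing as an additive error $\alpha_n(u_n-u)$. The classical deterministic hypotheses on such errors restrict their size: they are summable [9] or of order $o(\alpha_n)$ [10]. Recent work gives quantitative results for inexact Halpern schemes [11] and treats random noise [12, 13]. In stochastic approximation, the Kushner–Clark condition [14] is known to characterize the admissible noise sequences [15]. There, however, the whole step vanishes with the weight, whereas $S$ and $T_{\rho_n}$ act at full strength in (2). Example 16 shows that the Kushner–Clark condition does not suffice for (2).

The aim of this paper is to determine exactly which sequences can replace (iv). We work with quasi-nonexpansive mappings, as in Theorem 1, and we keep (i), (ii), and the first half of (iii).

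Theorem 11 shows that, for tame anchors (Definition 7), the iterates are asymptotic to a recursion that uses the exact projection $P_\Omega$. This holds even when the anchors have no mean. If their weighted means tend to $u$, then $x_n\to P_\Omega u$, which contains Theorem 2. Theorem 12 gives the converse of the convergence statement when $\dim H\ge3$, and of the tracking statement when $\dim H=\infty$. The converses concern the quasi-nonexpansive class. We do not claim that tameness is necessary when only nonexpansive mappings are allowed.

Two devices in the proof are borrowed. Subtracting accumulated noise from the iterates is standard in stochastic approximation [14, 16], and our comparison sequence is a form of Moreau's catching-up scheme [17].

## 2. Preliminaries

A mapping $\Phi$ is *$\kappa$-inverse-strongly monotone*, where $\kappa>0$, if $\langle\Phi x-\Phi y,x-y\rangle\ge\kappa\|\Phi x-\Phi y\|^2$ for $x,y\in C$. A mapping $S$ is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $\|Sx-z\|\le\|x-z\|$ for $x\in C$ and $z\in F(S)$. We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$.

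**Lemma 4** (see [2, 4]). *Let $\Theta$ satisfy (C1)–(C4). For $\rho>0$ and $x\in H$ there is a unique $T_\rho x\in C$ such that*
$$\Theta(T_\rho x,y)+\rho^{-1}\langle y-T_\rho x,T_\rho x-x\rangle\ge0,\quad\forall y\in C.$$
*For $x,y\in H$ and $\rho,\rho'>0$,*
$$\|T_\rho x-T_\rho y\|^2\le\langle T_\rho x-T_\rho y,x-y\rangle,\qquad\|T_\rho x-T_{\rho'}x\|\le\frac{|\rho-\rho'|}{\rho}\|T_\rho x-x\|.$$

**Lemma 5** (see [18]). *If $\Phi$ is $\kappa$-inverse-strongly monotone and $0<\rho\le2\kappa$, then $I-\rho\Phi$ is nonexpansive. If $T:C\to C$ is nonexpansive, then $I-T$ is demiclosed at zero. The fixed point set of a quasi-nonexpansive mapping on $C$ is closed and convex.*

By definition, $EP=F(T_\rho(I-\rho\Phi))$. Hence $\Omega$ is closed and convex.

From now on, $\{\alpha_n\}$ and $\{\beta_n\}$ satisfy (i) and (ii). Put
$$\lambda_n=1-\beta_n,\qquad\gamma_n=\lambda_n\alpha_n,\qquad e_n=\gamma_nu_n.$$
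The *weighted means* of the anchors are
$$m_0=0,\qquad m_{n+1}=(1-\gamma_n)m_n+\gamma_nu_n.$$

Let $n_0=0$, and let $n_{j+1}$ be the least integer with $\sum_{n_j\le n<n_{j+1}}\gamma_n\ge1$. We call $W_j=\{n_j,\dots,n_{j+1}-1\}$ the $j$th *window*. Then $1\le\sum_{W_j}\gamma_n<2$ and $|W_j|\to\infty$. For a real sequence $\{\theta_n\}$ define
$$\mathcal N(\theta_n)=\limsup_{j\to\infty}\ \max_{J\subset W_j}\sum_{n\in J}\theta_n,$$
where $J$ always denotes a possibly empty set of consecutive integers. The functional $\mathcal N$ is monotone, subadditive, and positively homogeneous. If $\theta_n\ge0$, then $\limsup\theta_n\le\mathcal N(\theta_n)$ and $\mathcal N(\theta_{n+1})\le2\mathcal N(\theta_n)$.

**Lemma 6.** (a) *Let $0<\mu\le1$. If $\delta_n\ge0$ and $\delta_{n+1}\le(1-\mu\gamma_n)\delta_n+\theta_n$ for large $n$, then $\limsup\delta_n\le(3/\mu)\mathcal N(\theta_n)$.*

(b) *We have $m_n\to u$ if and only if the Kushner–Clark condition holds:*
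$$\max_{J\subset W_j}\Big\|\sum_{n\in J}\gamma_n(u_n-u)\Big\|\to0.\tag{3}$$

*Proof.* (a) Let $M_j$ be the maximum in the definition of $\mathcal N$. Iterate the inequality from $n_j$ to $n\le n_{j+1}$. The coefficients of $\theta_{n_j},\dots,\theta_{n-1}$ are nonnegative and increase to $1$. So their contribution is a convex combination of the tail sums $\sum_{k\le l<n}\theta_l$, and it is at most $M_j$. For large $j$ this gives
$$\delta_n\le\delta_{n_j}+M_j,\qquad\delta_{n_{j+1}}\le\exp(-\mu)\delta_{n_j}+M_j.$$
Now use $1-\exp(-\mu)\ge\mu/2$.

(b) The same argument, applied to the vector recursion for $m_n-u$, shows that (3) is sufficient. Necessity follows from $\gamma_n(u_n-u)=m_{n+1}-m_n+\gamma_n(m_n-u)$. □

**Definition 7.** The sequence $\{u_n\}$ is *tame* if, for every $\varepsilon>0$, there are a finite-dimensional subspace $V$ and vectors $a_n,b_n\in H$, $v_n\in V$ such that
$$\begin{gathered}e_n=a_n+(b_{n+1}-b_n)+v_n,\\\mathcal N(\|a_n\|)\le\varepsilon,\qquad\mathcal N(\|b_n\|^2)\le\varepsilon,\qquad\mathcal N(\|v_n\|)<\infty,\qquad v_n\to0.\end{gathered}\tag{4}$$

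From (4) we get $\mathcal N(\|e_n\|^2)\le4(\varepsilon^2+3\varepsilon)$. Thus every tame sequence satisfies
$$\mathcal N(\|e_n\|^2)=0.\tag{5}$$

*Remark 8.* Tame sequences form a vector space. If $u_n\to u$, or if $\sum\alpha_n\|u_n-u\|<\infty$, then (3) holds, and so does (4) with $a_n=\gamma_n(u_n-u)$, $b_n=0$, $v_n=\gamma_nu$. Every sequence with relatively compact range is tame: take $b_n=0$ and $v_n=\gamma_nP_Vu_n$ for a large $V$. So is $u_n=(b_{n+1}-b_n)/\gamma_n$ whenever $\|b_n\|^2=o(\gamma_n)$, and such a sequence can be unbounded.

For a sequence $\xi$ restricted to one window, $\|\xi\|_1$, $\|\xi\|_2$, and $\|\xi\|_\infty$ denote the usual norms of $(\|\xi_n\|)_{n\in W_j}$. We also put
$$\mathcal E_j(\xi)=\sum_{n,\,n+1\in W_j}\|\xi_{n+1}-\xi_n\|^2.$$
The *cyclic average of length $L$* is $\bar\xi_n=L^{-1}\sum_{l=0}^{L-1}\xi_{n+l}$, with indices read cyclically in $W_j$. It increases none of the three norms.

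**Lemma 9.** (a) *Definition 7 is unchanged if the index of $b_{n+1}$ is read cyclically in each window.*

(b) *With cyclic indices, $e_n=\bar e_n+b'_{n+1}-b'_n$ for some $b'$ with $\|b'\|_2\le(L-1)\|e\|_2$.*

*Proof.* The two readings in (a) differ only at the last index of $W_j$, by at most $\|b_{n_j}\|+\|b_{n_{j+1}}\|$. Moving this difference into $a_n$ raises $\mathcal N(\|a_n\|)$ by at most $2\sqrt\varepsilon$. For (b), take $b'_n=-L^{-1}\sum_{l=0}^{L-1}\sum_{k=0}^{l-1}e_{n+k}$. □

The last lemma describes the failure of tameness by duality.

**Lemma 10.** *Let $\dim H\ge3$ and $M>0$. Suppose that $e_n\to0$ and that $\{u_n\}$ is not tame. Then there are a unit vector $f$, an infinite set $\mathcal J$ of indices, and a weakly null sequence $\{\eta_n\}\subset f^\perp$ such that $\|\eta_n\|$ is constant on each window, $\sup_j\mathcal E_j(\eta)<\infty$, and*
$$\liminf_{j\in\mathcal J}\Big(\sum_{n\in W_j}\langle e_n,\eta_n\rangle-M\mathcal E_j(\eta)\Big)>0.\tag{6}$$
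*If $\dim H=\infty$, then $\|\eta_n\|$ can be given the same positive value on all $W_j$ with $j\in\mathcal J$.*

*Proof.* Let $V_k=\operatorname{span}\{u_0,\dots,u_k\}$, and let $H_0$ be the closure of $\bigcup V_k$. Let $A_j(\varepsilon,k)$ be the set of all $(a_n+b_{n+1}-b_n+v_n)_{n\in W_j}$ with $a_n,b_n\in H_0$, $v_n\in V_k$, and
$$b_{n_j}=b_{n_{j+1}}=0,\qquad\|a\|_1\le\varepsilon,\qquad\|b\|_2\le\varepsilon,\qquad\|v\|_1\le k.$$
This set is convex and weakly compact in $H_0^{W_j}$.

Suppose that for every $\varepsilon>0$ there is $k$ with $e|_{W_j}\in A_j(\varepsilon,k)$ for all large $j$. Pairing the decomposition with $e$ gives
$$\|e\|_2^2\le(\varepsilon+k)\|e\|_\infty+2\varepsilon\|e\|_2.$$
Hence $\limsup_j\|e\|_2\le2\varepsilon$ for every $\varepsilon$, and so $\|e\|_2\to0$. Choose $L_j\le|W_j|$ with $L_j\to\infty$ and $L_j\|e\|_2\to0$. Cyclic averaging of length $L_j$ yields
$$e_n=\bar a_n+(\bar b+b')_{n+1}-(\bar b+b')_n+\bar v_n,$$
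where $\|b'\|_2\to0$ and $\|\bar v\|_\infty\le k/L_j\to0$. By Lemma 9, $\{u_n\}$ is tame, a contradiction.

So there are $\varepsilon>0$ and $j_1<j_2<\cdots$ with $e|_{W_{j_k}}\notin A_{j_k}(\varepsilon,k)$. Strict separation and normalization give $\phi_n\in H_0$, for $n\in W_{j_k}$, with
$$1=\sum_{W_{j_k}}\langle e_n,\phi_n\rangle>\varepsilon\|\phi\|_\infty+\varepsilon\,\mathcal E_{j_k}(\phi)^{1/2}+k\max_{W_{j_k}}\|P_{V_k}\phi_n\|.$$
The right side is the support function of $A_{j_k}(\varepsilon,k)$ at $\phi$. Put $\phi_n=0$ on the other windows. Then $\phi_n\rightharpoonup0$ and $\sup_j\mathcal E_j(\phi)<\infty$.

Take orthonormal vectors $f_1,f_2,f_3$, and split $\phi_n$ into its components in $\mathbb Rf_1$, $\mathbb Rf_2$, and $\{f_1,f_2\}^\perp$. Each component is orthogonal to two of the three vectors. One component has pairing at least $1/3$ with $e$ on infinitely many windows $W_j$, $j\in\mathcal J$. Replace $\phi$ by three times this component. Then $\phi_n\perp f,f'$ for an orthonormal pair $f,f'$, and $\sum_{W_j}\langle e_n,\phi_n\rangle\ge1$ for $j\in\mathcal J$.

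If $\dim H<\infty$, put $f'_j=f'$ and $\delta_j=\max_{W_j}\|\phi_n\|$, so that $\delta_j\to0$. If $\dim H=\infty$, put $\delta_j=\sup_n\|\phi_n\|$, and choose an orthonormal sequence $\{f'_j\}\subset f^\perp$ with $f'_j\perp\phi_n$ for $n\in W_j$. Define
$$\eta_n=t\Big(\phi_n\pm\sqrt{2\delta_j^2-\|\phi_n\|^2}\,f'_j\Big),\qquad n\in W_j,\ j\in\mathcal J,$$
and $\eta_n=0$ elsewhere. Here $t>0$, and one sign is chosen for each window so that $\sum_{W_j}\langle e_n,\eta_n\rangle\ge t$.

In both cases $\eta_n\rightharpoonup0$, and $\|\eta_n\|=\sqrt2\,t\delta_j$ on these windows. Since $s\mapsto(2\delta_j^2-s^2)^{1/2}$ is $1$-Lipschitz on $[0,\delta_j]$, we have $\mathcal E_j(\eta)\le2t^2\mathcal E_j(\phi)$. A small $t$ gives (6). □

## 3. Main Results

We first prove sufficiency and then the converse.

**Theorem 11.** *Let $\Theta$ satisfy (C1)–(C4), let $\Phi:C\to H$ be $\kappa$-inverse-strongly monotone, and let $S:C\to C$ be quasi-nonexpansive with $I-S$ demiclosed at zero. Assume $\Omega=F(S)\cap EP\ne\emptyset$. Let (i) and (ii) hold, let $0<\underline\rho\le\rho_n\le\overline\rho<2\kappa$, and let $\{u_n\}$ be tame. For $x_0\in C$ and $y_0\in\Omega$, define $\{x_n\}$ by (2) and $\{y_n\}$ by*
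$$y_{n+1}=P_\Omega\big[(1-\gamma_n)y_n+\gamma_nu_n\big].\tag{7}$$
*Then:*

(a) *both sequences are bounded, and $\|x_n-y_n\|\to0$;*

(b) *if also $m_n\to u$, then $x_n\to P_\Omega u$.*

The proof consists of six conclusions.

**Conclusion 1.** *Put $g_n=\gamma_n(u_n-x_n)$. There are $\sigma>0$ and numbers $r_n\ge\|x_{n+1}-x_n\|$ such that*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\langle g_n,x_n-z\rangle+\sigma^{-1}\|g_n\|^2-\sigma r_n^2,\quad\forall z\in\Omega,\tag{8}$$
*and, along any subsequence,*
$$x_n\rightharpoonup w,\quad r_n\to0,\quad g_n\to0\quad\Longrightarrow\quad w\in\Omega.\tag{9}$$
*The same holds for $\{y_n\}$, with the same $\sigma$, with $\gamma_n(u_n-y_n)$ in place of $g_n$, and with $r'_n=\|y_{n+1}-y_n\|$ in place of $r_n$.*

*Proof.* Set
$$z_n=T_{\rho_n}(x_n+g_n/\lambda_n-\rho_n\Phi x_n),\qquad r_n^2=\|x_n-z_n\|^2+\|x_n-Sz_n\|^2.$$
Then $x_{n+1}=\beta_nx_n+\lambda_nSz_n$, so $r_n\ge\|x_{n+1}-x_n\|$. Since $z=T_{\rho_n}(z-\rho_n\Phi z)$, Lemma 4 gives
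$$\langle x_n-z_n+g_n/\lambda_n-\rho_n(\Phi x_n-\Phi z),\,z_n-z\rangle\ge0.$$
Moreover,
$$-\langle\Phi x_n-\Phi z,z_n-z\rangle\le-\kappa\|\Phi x_n-\Phi z\|^2+\|\Phi x_n-\Phi z\|\|x_n-z_n\|\le\frac{\|x_n-z_n\|^2}{4\kappa}.$$
With $\sigma_0=1-\overline\rho/(2\kappa)$, these inequalities yield
$$\|z_n-z\|^2\le\|x_n-z\|^2-\sigma_0\|x_n-z_n\|^2+2\lambda_n^{-1}\langle g_n,z_n-z\rangle.$$
Put $2\sigma=(1-d)\min\{\sigma_0,c\}$. Then
$$\begin{aligned}\|x_{n+1}-z\|^2&=\beta_n\|x_n-z\|^2+\lambda_n\|Sz_n-z\|^2-\beta_n\lambda_n\|x_n-Sz_n\|^2\\&\le\|x_n-z\|^2+2\langle g_n,z_n-z\rangle-2\sigma r_n^2.\end{aligned}$$
Since $2\langle g_n,z_n-x_n\rangle\le\sigma^{-1}\|g_n\|^2+\sigma r_n^2$, we obtain (8).

Along a subsequence as in (9), we have $z_n\rightharpoonup w$ and $z_n-Sz_n\to0$, so $w\in F(S)$. Pass to a further subsequence with $\rho_n\to\rho$. Lemma 4 gives $x_n-T_\rho(I-\rho\Phi)x_n\to0$, and Lemma 5 gives $w\in EP$.

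For $\{y_n\}$, the projection inequality reads
$$\|y_{n+1}-z\|^2\le\|y_n-z\|^2+2\gamma_n\langle u_n-y_n,y_{n+1}-z\rangle-(r_n')^2.$$
This implies (8) in the same way, because $2\sigma\le1$. Property (9) holds because $y_n\in\Omega$. □

The rest of the proof uses only (8), (9), tameness, and, for (b), condition (3). These are preserved when all points are translated, so we assume $0\in\Omega$. Conclusions 2, 4, and 5 are stated for $\{x_n\}$ and apply equally to $\{y_n\}$.

Fix $\varepsilon\in(0,1]$ and a decomposition (4). Write $\tilde x_n=x_n-b_n$ and $K=1+2/\sigma$.

**Conclusion 2.** *The sequence $\{x_n\}$ is bounded, $\mathcal N(\|g_n\|^2)=0$, $\mathcal N(r_n^2)<\infty$, and*
$$\mathcal N\big(\big|\|\tilde x_{n+1}-z\|^2-\|\tilde x_n-z\|^2\big|\big)<\infty,\quad\forall z\in\Omega.\tag{10}$$

*Proof.* Expansion gives
$$\begin{aligned}\|\tilde x_{n+1}-z\|^2-\|\tilde x_n-z\|^2={}&\|x_{n+1}-z\|^2-\|x_n-z\|^2-2\langle b_{n+1}-b_n,x_n-z\rangle\\&-2\langle b_{n+1},x_{n+1}-x_n\rangle+\|b_{n+1}\|^2-\|b_n\|^2.\end{aligned}$$
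Use (8), (4), and $2\|b_{n+1}\|r_n\le\frac2\sigma\|b_{n+1}\|^2+\frac\sigma2r_n^2$. For $z\in\Omega$ we get
$$\begin{aligned}\|\tilde x_{n+1}-z\|^2\le{}&\|\tilde x_n-z\|^2+2\langle a_n+v_n-\gamma_nx_n,x_n-z\rangle\\&+\sigma^{-1}\|g_n\|^2+K\|b_{n+1}\|^2-\tfrac\sigma2r_n^2.\end{aligned}\tag{11}$$

Take $z=0$ and $U_n=(1+\|\tilde x_n\|^2)^{1/2}$. For large $n$,
$$\sigma^{-1}\|g_n\|^2\le2\sigma^{-1}\|e_n\|^2+\gamma_n\|x_n\|^2.$$
Also $\|x_n\|^2\ge\frac12\|\tilde x_n\|^2-\|b_n\|^2$ and $\|x_n\|\le(1+\|b_n\|)U_n$. Hence $U_{n+1}^2\le(1-\gamma_n/2)U_n^2+\theta_nU_n$ for large $n$, where
$$\theta_n=\gamma_n+2(\|a_n\|+\|v_n\|)(1+\|b_n\|)+2\sigma^{-1}\|e_n\|^2+\|b_n\|^2+K\|b_{n+1}\|^2.$$
Since $2U_nU_{n+1}\le U_n^2+U_{n+1}^2$, it follows that $U_{n+1}\le(1-\gamma_n/4)U_n+\theta_n/2$. As $\mathcal N(\theta_n)<\infty$, Lemma 6 proves boundedness. Then (5) gives $\mathcal N(\|g_n\|^2)=0$.

For fixed $z$, (11) now bounds the increments of the bounded sequence $\|\tilde x_n-z\|^2$ above by $\theta_n'-\frac\sigma2r_n^2$, where $\theta'_n\ge0$ and $\mathcal N(\theta'_n)<\infty$. Summation over a window gives $\mathcal N(r_n^2)<\infty$. The positive increments have bounded sums over windows. Hence so do the negative increments, which proves (10). □

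Put $t_n=\gamma_n+\|v_n\|$ and $R_n=r_n+r'_n+\|b_n\|$. Then $t_n\to0$, $\mathcal N(t_n)<\infty$, and $\mathcal N(R_n^2)<\infty$. Thus $\mathcal N(t_n^2)=0$, and the Cauchy–Schwarz inequality gives
$$\mathcal N(t_nR_n)=0.\tag{12}$$

For each $\tau\in(0,1)$, cut a tail of the integers into consecutive intervals on which $\sum t_n\in[\tau/6,\tau/3]$. In every second interval choose an index minimizing $R_n$, and call these indices $s_0<s_1<\cdots$. Each interval meets at most two windows. By (12), the *blocks* $B_i=\{s_i,\dots,s_{i+1}-1\}$ therefore satisfy
$$\tau/6\le\sum_{B_i}t_n\le\tau,\qquad R_{s_i}\to0.\tag{13}$$
Each block meets at most two windows. Each window meets at most $L$ blocks, for some finite $L$ depending on $\tau$. Define
$$\Gamma_i=\sum_{B_i}\gamma_n,\qquad\nu_i=\sum_{B_i}v_n,\qquad p_0=0,\qquad p_{i+1}=P_\Omega\Big(\frac{p_i+\nu_i}{1+\Gamma_i}\Big).\tag{14}$$

**Conclusion 3.** *The set $\{p_i\}$ is relatively compact, and $\limsup\|p_i\|\le12\,\mathcal N(\|v_n\|)$.*

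*Proof.* We first note that, for nonnegative $d_i$ and $\theta_n$,
$$d_{i+1}\le\frac{d_i+\sum_{B_i}\theta_n}{1+\Gamma_i}\ \text{ for all } i\quad\Longrightarrow\quad\limsup d_i\le12\,\mathcal N(\theta_n).\tag{15}$$
Indeed, $\prod_{B_i}(1-\gamma_n/2)\ge1-\Gamma_i/2\ge(1+\Gamma_i)^{-1}\ge\frac12$. So $d_i\le\delta_{s_i}$, where $\delta_{s_0}=d_0$ and $\delta_{n+1}=(1-\gamma_n/2)\delta_n+2\theta_n$, and Lemma 6 applies. Taking $d_i=\|p_i\|$ gives the stated bound.

Any $k$ consecutive blocks have $\sum\Gamma_i\ge k/L-2$. For $k>L$, the composition of the corresponding $k$ maps in (14) thus has Lipschitz constant at most $(k/L-1)^{-1}$. Hence $p_{i+k}$ is within $(k/L-1)^{-1}\sup_l\|p_l\|$ of the point obtained by applying the same $k$ maps to $0$. For fixed $k$, all these points lie in a continuous image of the compact set
$$\big([0,1]\times\{v\in V:\|v\|\le1\}\big)^k.$$
Letting $k\to\infty$ shows that $\{p_i\}$ is totally bounded. □

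Set $\psi_n(x)=\gamma_n\|x\|^2-2\langle v_n,x\rangle$, and write $n^*=s_i$ for $n\in B_i$.

**Conclusion 4.** *The quantity $\Xi(\tau)=\mathcal N\big(|\psi_n(\tilde x_{n^*})-\psi_n(\tilde x_n)|\big)$ tends to $0$ as $\tau\to0$.*

*Proof.* Expand $v_n$ in an orthonormal basis of $V$. It then suffices to prove
$$\lim_{\tau\to0}\mathcal N(t_n|\chi_n-\chi_{n^*}|)=0\tag{16}$$
for $\chi_n=\|\tilde x_n\|^2$ and for $\chi_n=\langle f,\tilde x_n\rangle$ with $f\in H$ fixed. By (13),
$$\mathcal N(t_n|\chi_n-\chi_{n^*}|)\le3\tau\,\mathcal N(|\chi_{n+1}-\chi_n|).$$
So (10) settles the first case. It also settles the case $f\in\Omega$, because $2\langle f,x\rangle=\|x\|^2+\|f\|^2-\|x-f\|^2$.

Now let $f\perp\Omega$. For each $\delta>0$ there is $M$ such that $|\chi_n|\le\delta+MR_n$ for large $n$. Otherwise some subsequence would have $R_n\to0$ and $|\chi_n|>\delta$. By (9), a weak cluster point of it would be a point $w\in\Omega$ with $|\langle f,w\rangle|\ge\delta$, which is impossible. Now (12) and (13) give $\mathcal N(t_n|\chi_n|)=0$ and $\chi_{n^*}\to0$, so (16) holds.

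Finally, the vectors $f$ satisfying (16) form a closed subspace, since $\{\tilde x_n\}$ is bounded and $\mathcal N(t_n)<\infty$. This subspace contains $\Omega$ and $\Omega^\perp$, so it is $H$. □

**Conclusion 5.** *Put $\delta_n=\|\tilde x_n-p_{i+1}\|^2$ for $n\in B_i$. For all sufficiently small $\tau$,*
$$\limsup\delta_n\le(54+12K)\varepsilon.$$

*Proof.* Put
$$\Lambda_i=\|\tilde x_{s_i}-p_{i+1}\|^2-\|\tilde x_{s_i}-p_i\|^2,\qquad D_i=p_i+\nu_i-(1+\Gamma_i)p_{i+1}.$$
The gradient inequality at $p_{i+1}$ for the convex functions $\|\cdot-p_i\|^2-\|\cdot-p_{i+1}\|^2$ and $\sum_{B_i}\psi_n$ gives
$$\Lambda_i+\sum_{n\in B_i}\big(\psi_n(p_{i+1})-\psi_n(\tilde x_{s_i})\big)\le2\langle D_i,\tilde x_{s_i}-p_{i+1}\rangle.\tag{17}$$

The right side has nonpositive upper limit. Indeed, by Conclusion 3, (9), and (13), every subsequence has a further subsequence with $D_i\to D$, $p_{i+1}\to p$, and $\tilde x_{s_i}\rightharpoonup w\in\Omega$. By (14), $\langle D_i,w-p_{i+1}\rangle\le0$, and so $\langle D,w-p\rangle\le0$.

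We also have $\|p_{i+1}-p_i\|\le\tau(1+\|p_i\|)$. The bound in Conclusion 3 does not depend on $\tau$. Hence there is $M$, independent of $\tau$, such that for large $i$
$$|\Lambda_i|+\sum_{n\in B_i}|\psi_n(p_{i+1})-\psi_n(\tilde x_{s_i})|\le M\tau.\tag{18}$$

For $n\in B_i$ let $\theta_n=\psi_n(p_{i+1})-\psi_n(\tilde x_{s_i})$, with $\Lambda_{i+1}$ added when $n=s_{i+1}-1$. A sum of $\theta_n$ over $J\subset W_j$ consists of at most $L$ complete groups as on the left of (17), and at most two incomplete groups. By (17) and (18),
$$\mathcal N(\theta_n)\le2M\tau.$$

Now apply (11) with $z=p_{i+1}$. Replacing $x_n$ by $\tilde x_n$ in $2\langle v_n-\gamma_nx_n,x_n-z\rangle$ costs $O(t_n\|b_n\|)$. Moreover,
$$2\langle v_n-\gamma_nx,x-z\rangle=\psi_n(z)-\psi_n(x)-\gamma_n\|x-z\|^2.$$
We obtain
$$\begin{aligned}\delta_{n+1}\le{}&(1-\gamma_n)\delta_n+\theta_n+|\psi_n(\tilde x_{n^*})-\psi_n(\tilde x_n)|\\&+2\|a_n\|\big(\sqrt{\delta_n}+\|b_n\|\big)+K\|b_{n+1}\|^2+\zeta_n,\end{aligned}$$
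where $\zeta_n\ge0$ and $\mathcal N(\zeta_n)=0$, by (12) and Conclusion 2.

Let $\ell=\limsup\sqrt{\delta_n}<\infty$, and take $\tau$ so small that $2M\tau+\Xi(\tau)\le\varepsilon$. Lemma 6 gives
$$\ell^2\le3\big(\varepsilon+2\varepsilon(\ell+1)+2K\varepsilon\big).$$
Since $6\varepsilon\ell\le\ell^2/2+18\varepsilon$, the claim follows. □

**Conclusion 6.** *Assertions (a) and (b) hold.*

*Proof.* Choose $\tau$ so that Conclusion 5 holds for both $\{x_n\}$ and $\{y_n\}$. The vectors $b_n$, the blocks, and the points $p_i$ are the same for the two sequences. Therefore
$$\limsup\|x_n-y_n\|\le2\sqrt{(54+12K)\varepsilon}.$$
As $K$ does not depend on $\varepsilon$, this proves (a).

If $m_n\to u$, then (3), (4), and $b_{s_i}\to0$ give
$$\|\nu_i-\Gamma_iu\|\le\sum_{B_i}\|a_n\|+o(1).$$
The point $p^*=P_\Omega u$ satisfies $p^*=P_\Omega\big((p^*+\Gamma_iu)/(1+\Gamma_i)\big)$. Apply (15) to $d_i=\|p_i-p^*\|$. The $o(1)$ terms do not contribute, since a window meets at most $L$ blocks. Thus $\limsup\|p_i-p^*\|\le12\varepsilon$, and
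$$\limsup\|x_n-p^*\|\le\sqrt\varepsilon+\sqrt{(54+12K)\varepsilon}+12\varepsilon.$$
Letting $\varepsilon\to0$ proves (b). □

For the converse we need only $C=H$, $\Theta=0$, and $\Phi=0$. Then $\Omega=F(S)$, and (2) becomes
$$w_n=(1-\alpha_n)x_n+\alpha_nu_n,\qquad x_{n+1}=\beta_nx_n+\lambda_nSw_n.\tag{19}$$
A *test mapping* is a continuous quasi-nonexpansive mapping $S:H\to H$ with $I-S$ demiclosed at zero.

**Theorem 12.** *Let (i) and (ii) hold, and let $\{u_n\}$ be any sequence in $H$.*

(a) *Let $\dim H\ge3$ and $u\in H$. If (19) converges strongly to $P_{F(S)}u$ for every test mapping and every $x_0$, then $m_n\to u$ and $\{u_n\}$ is tame.*

(b) *Let $\dim H=\infty$. If the sequences (19) and (7) satisfy $\|x_n-y_n\|\to0$ for every test mapping and all initial points, then $\{u_n\}$ is tame.*

In case (a), the choice $S=I$, $x_0=0$ gives $m_n=x_n\to u$, and hence $e_n\to0$. In case (b), the choice $S=I/2$ gives $x_n\to0$, and (19) again yields $e_n\to0$.

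Suppose that $\{u_n\}$ is not tame. Take $f$, $\mathcal J$, and $\{\eta_n\}$ from Lemma 10 with
$$M=\frac12+\frac1{1-d}.$$
In case (a), translate the anchors so that $u=f$. The hypothesis is preserved, because the class of test mappings is invariant under conjugation by translations. Inequality (6) is preserved because $\eta_n\rightharpoonup0$.

Let $Q$ be the orthogonal projection onto $f^\perp$. Three further conclusions lead to a contradiction.

**Conclusion 7.** *There are a test mapping $S$ and a point $x_0$ such that*
$$F(S)=\{tf:t\ge0\},\qquad\|Sx\|=\|x\|,\qquad\langle Sx-x,f\rangle\ge0\quad(x\in H),\tag{20}$$
*and the following holds along (19). If $q_n=Qw_n$, and $\omega_n\eta_n$ with $|\omega_n|\le1$ is the projection of $q_n$ onto the segment $[-\eta_n,\eta_n]$, then*
$$QSw_n=\omega_n\eta_n+\pi_n,\qquad\|\pi_n\|<2^{-n}.$$

*Proof.* We construct $h_n,q_n,k_n\in f^\perp$ with
$$q_n=(1-\alpha_n)h_n+\alpha_nQu_n,\qquad h_{n+1}=\beta_nh_n+\lambda_nk_n.\tag{21}$$
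Choose $h_0$ so that $q_0\ne0$. Suppose that $q_0,\dots,q_n$ are nonzero and distinct. Since $\|\omega_n\eta_n\|\le\|q_n\|$, the set
$$\{k\in f^\perp:\|k\|<\|q_n\|,\ \|k-\omega_n\eta_n\|<2^{-n}\}$$
is nonempty and open in $f^\perp$. The point $q_{n+1}$ depends injectively on $k_n$. So we can choose $k_n$ in this set with $q_{n+1}\notin\{0,q_0,\dots,q_n\}$.

We have $k_n\rightharpoonup0$. Since $\beta_n\le d$ and $\alpha_nu_n=e_n/\lambda_n\to0$, (21) gives $h_n\rightharpoonup0$ and $q_n\rightharpoonup0$. In particular, each $q_n$ has positive distance from the set of the others. Choose pairwise disjoint closed balls in $f^\perp$, with centers $q_n$ and radii $\varrho_n\to0$, such that $0<\varrho_n<\|q_n\|-\|k_n\|$. Define
$$G(q)=\big(1-\|q-q_n\|/\varrho_n\big)k_n$$
on the $n$th ball, and $G(q)=0$ elsewhere in $f^\perp$.

Then $G(0)=0$ and $\|G(q)\|<\|q\|$ for $q\ne0$. Every nonzero point has a neighborhood meeting only finitely many balls. Thus $G$ is continuous. Put
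$$Sx=G(Qx)+\sqrt{\|x\|^2-\|G(Qx)\|^2}\;f.$$
This mapping is continuous and satisfies (20). By (20), $\|Sx-tf\|\le\|x-tf\|$ for $t\ge0$, so $S$ is quasi-nonexpansive.

To check demiclosedness, let $\xi_l\rightharpoonup\xi$ and $\xi_l-S\xi_l\to0$. On the $n$th ball,
$$\|q-G(q)\|\ge\|q_n\|-\varrho_n-\|k_n\|>0.$$
So $Q\xi_l$ lies in any given ball for only finitely many $l$. Since $k_n\rightharpoonup0$, it follows that $G(Q\xi_l)\rightharpoonup0$. Hence $Q\xi=0$ and $\langle\xi,f\rangle=\lim\langle S\xi_l,f\rangle\ge0$, which means $\xi\in F(S)$.

With $x_0=h_0$, induction gives $Qx_n=h_n$, $Qw_n=q_n$, and $QSw_n=k_n$. □

Put $D_n=q_n-\omega_n\eta_n$. In the next two conclusions, $j\to\infty$ through $\mathcal J$.

**Conclusion 8.** *We have $h_n\to0$ and $\sum_{W_j}|\langle D_n,\eta_n\rangle|\to0$.*

*Proof.* In case (b), $h_n=Q(x_n-y_n)\to0$, so $q_n\to0$. On the selected windows $\|\eta_n\|$ is a fixed positive number. Hence eventually $|\omega_n|<1$ there, and then $\langle D_n,\eta_n\rangle=0$.

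In case (a), $x_n\to f$, so $h_n\to0$ and $w_n\to f$. By (19),
$$\lambda_n(Sw_n-w_n)=x_{n+1}-x_n-\gamma_n(u_n-f)+\gamma_n(x_n-f).$$
By (3), the sum of the right side over $W_j$ tends to zero. The numbers $\langle Sw_n-w_n,f\rangle$ are nonnegative and $\lambda_n\ge1-d$, so their sum over $W_j$ also tends to zero. Since $\|Sw_n\|=\|w_n\|$,
$$0\le\|q_n\|^2-\|k_n\|^2=\langle Sw_n,f\rangle^2-\langle w_n,f\rangle^2\le2\|w_n\|\langle Sw_n-w_n,f\rangle.$$
As $\sum\|\pi_n\|<\infty$, we deduce that $\sum_{W_j}(\|q_n\|^2-\|\omega_n\eta_n\|^2)\to0$.

Finally, the projection inequalities $\langle D_n,\pm\eta_n-\omega_n\eta_n\rangle\le0$ give
$$\|q_n\|^2-\|\omega_n\eta_n\|^2=\|D_n\|^2+2\langle D_n,\omega_n\eta_n\rangle\ge2|\langle D_n,\eta_n\rangle|.$$
The claim follows. □

**Conclusion 9.** *We have $\sum_{W_j}\langle e_n,\eta_n\rangle\le M\mathcal E_j(\eta)+o(1)$.*

*Proof.* By (21),
$$Qe_n=h_{n+1}-h_n+\gamma_nh_n+\lambda_n(D_n-\pi_n).$$
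Pair this with $\eta_n$, sum by parts, and use Conclusion 8:
$$\sum_{W_j}\langle e_n,\eta_n\rangle=-\sum_{n,\,n+1\in W_j}\langle h_{n+1},\eta_{n+1}-\eta_n\rangle+o(1).\tag{22}$$

On $W_j$ define $\mu_{n_j}=0$, $\mu_{n+1}=\beta_n\mu_n+\lambda_n\omega_n$, and $l_n=h_n-\mu_n\eta_n$. Then $|\mu_n|\le1$ and
$$l_{n+1}=\beta_nl_n-\mu_{n+1}(\eta_{n+1}-\eta_n)+\lambda_n\pi_n.$$
Minkowski's inequality gives
$$(1-d)\|l\|_2\le\|h_{n_j}\|+\mathcal E_j(\eta)^{1/2}+\|\pi\|_2=\mathcal E_j(\eta)^{1/2}+o(1).$$
Since $\|\eta_n\|$ is constant on $W_j$, we have
$$\langle\eta_{n+1},\eta_{n+1}-\eta_n\rangle=\tfrac12\|\eta_{n+1}-\eta_n\|^2.$$
Substitute $h_{n+1}=\mu_{n+1}\eta_{n+1}+l_{n+1}$ into (22). Because $\mathcal E_j(\eta)$ is bounded, the right side of (22) is at most
$$\tfrac12\mathcal E_j(\eta)+\|l\|_2\,\mathcal E_j(\eta)^{1/2}+o(1)\le M\mathcal E_j(\eta)+o(1).\qquad\square$$

Conclusion 9 contradicts (6), and Theorem 12 is proved.

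In the corollaries, (i) and (ii) remain in force. "All data" means all $C,\Theta,\Phi,S,\{\rho_n\},x_0,y_0$ allowed in Theorem 11. The two theorems combine as follows.

**Corollary 13.** *Let $\dim H\ge3$. The sequence (2) converges strongly to $P_\Omega u$ for all data if and only if $\{u_n\}$ is tame and $m_n\to u$. If $\dim H=\infty$, then $\|x_n-y_n\|\to0$ for all data if and only if $\{u_n\}$ is tame.*

For bounded anchors and regular weights, tameness can be tested on local averages, without searching for a decomposition.

**Corollary 14.** *Let $\dim H\ge3$, let $\{u_n\}$ be bounded, and assume $\sup_j|W_j|\max_{W_j}\gamma_n<\infty$. For $\delta\in(0,1]$, let $\bar e^{\,\delta}$ be the cyclic average of $e$ of length $L_j=\lceil\delta|W_j|^{1/2}\rceil$ on $W_j$. Then (2) converges strongly to $P_\Omega u$ for all data if and only if $m_n\to u$ and*
$$\inf_{\dim V<\infty}\mathcal N\big(\operatorname{dist}(\bar e_n^{\,\delta},V)\big)=0\quad\text{for every }\delta\in(0,1].\tag{23}$$

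The assumption on the weights holds, for instance, when $\alpha_n=(n+2)^{-s}$ with $0<s\le1$.

*Proof.* We show that (23) is equivalent to tameness. By assumption, $\|e\|_2\le A|W_j|^{-1/2}$ for some constant $A$. So Lemma 9(b) gives $\|b'\|_2\le A\delta$. If (23) holds, choose first $\delta$ and then $V$, and put $v_n=P_V\bar e_n^{\,\delta}$ and $a_n=\bar e_n^{\,\delta}-v_n$. This gives the cyclic form of (4).

Conversely, averaging a cyclic decomposition (4) gives
$$\bar e_n^{\,\delta}=\bar a_n+(b_{n+L_j}-b_n)/L_j+\bar v_n.$$
By the Cauchy–Schwarz inequality, $\mathcal N(\operatorname{dist}(\bar e_n^{\,\delta},V))\le\varepsilon+2\sqrt\varepsilon/\delta$. Let $\varepsilon\to0$. □

Taking $u=0$ and $u_n=\xi_n/\alpha_n$ in Corollary 13 identifies the errors tolerated by the minimum norm algorithm of [6, Corollary 11].

**Corollary 15.** *Let $\dim H\ge3$ and $\{\xi_n\}\subset H$. The sequence*
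$$x_{n+1}=\beta_nx_n+(1-\beta_n)ST_{\rho_n}\big[(1-\alpha_n)x_n-\rho_n\Phi x_n+\xi_n\big]$$
*converges strongly to the minimum norm element of $\Omega$ for all data if and only if $\{\xi_n/\alpha_n\}$ is tame and $\max_{J\subset W_j}\|\sum_J(1-\beta_n)\xi_n\|\to0$.*

Finally, tameness cannot simply be deleted from Theorem 11(b), even for nonexpansive $S$.

**Example 16.** Let $\beta_n=1/2$. For $k=2,4,6,\dots$ in turn, let $\alpha_n=2/k^2$ on a stretch of $k^2$ consecutive indices. These stretches are the windows. We use (19).

(a) Let $f,f'$ be an orthonormal basis of $\mathbb R^2$. Put $Sx=\|x\|f$, $x_0=f$, and $u_n=f+(-1)^nkf'$ on the stretch labeled $k$. Then $S$ is nonexpansive, and (3) holds with $u=f$. If $x_n\to f$, the computation in Conclusion 8, with $k_n=0$, gives $\sum_{W_j}\|Qw_n\|^2\to0$. But $Qx_n=0$ and $\|Qw_n\|=2/k$, so this sum equals $4$. Hence $x_n\not\to P_\Omega u$.

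(b) Regard a complex Hilbert space with orthonormal basis $f_2,f_4,\dots$ as a real one. Put $\zeta_k=\exp(2\pi\mathrm i/k)$, and let $S$ be the unitary operator with $Sf_k=\zeta_k^2f_k$. Let $x_0=0$, and let $u_n=\zeta_k^nf_k$ on the stretch labeled $k$. Then $\|u_n\|=1$, $u_n\rightharpoonup0$, and (3) holds with $u=0$.

The $f_k$-coordinate $\xi_n$ of $x_n$ vanishes at the start of that stretch. During the stretch it satisfies
$$\xi_{n+1}=\zeta_k\chi_k\xi_n+k^{-2}\zeta_k^{n+2},\qquad\chi_k=\cos(2\pi/k)-\zeta_k/k^2.$$
Since $k^2(1-\chi_k)\to A=2\pi^2+1$, its modulus at the end of the stretch is
$$\frac{|1-\chi_k^{k^2}|}{k^2|1-\chi_k|}\longrightarrow\frac{1-\exp(-A)}{A}>0.$$
Hence $x_n\not\to0=P_\Omega u$.
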